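# Folding jumps and polynomial rates for the Lévy density of a discretely observed jump-diffusion on the torus

Claude

*Autonomous unpublished manuscript*

We ask whether the sampling step must tend to zero for the Lévy density of a uniformly elliptic jump-diffusion to be estimable at a polynomial rate. The answer depends on the jump coefficient $c$. We work on the $d$-torus, with unknown smooth drift and diffusion coefficients and a known smooth $c$, invertible in the jump size. The Lévy density is bounded, has Sobolev smoothness $r>|d/2-2|$, and is supported in a known compact set of nonzero jumps. Suppose that the maps $x\mapsto x+c(x,z)$ fold nondegenerately for every admissible size $z$ and every direction. Then, at each sufficiently small fixed step, the minimax integrated squared error is of exact order $n^{-2r/(2r+2d+4)}$. If the fold is missing for one size and one direction, no polynomial rate is possible at a fixed step.

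*Key words and phrases:* Fourier integral operator, jump-diffusion, Lévy density, low-frequency observations, minimax rate, stability estimate.

## 1. Introduction

Let $X$ solve, on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, the equation

$$
dX_t=a(X_t)\,dt+b(X_t)\,dW_t+\int c(X_{t-},z)\,\mu(dt,dz),\qquad X_0=x_0. \tag{1.1}
$$

Here $W$ is a standard Brownian motion and $\mu$ is an independent Poisson random measure with intensity $f(z)\,dz\,dt$, where $\lambda=\int f<\infty$. The compensator is included in $a$. The function $c$ is known, while $a$, $b$ and $f$ are not. We observe $X_0,X_h,\dots,X_{nh}$, put $T=nh$, and wish to estimate $f$.

Shimizu (2006) studied this problem in Euclidean space. For each increment above a threshold he solves $X_{ih}-X_{(i-1)h}=c(X_{(i-1)h},\hat z_i)$, and he then smooths the values $\hat z_i$ with a kernel. For Hölder smoothness $r$, the mean squared error is $O(T^{-2r/(2r+d)})$, provided among other things that $Th^\nu=O(1)$ for some $\nu<1/2$. The coefficient $c$ serves as a change of variables and does not appear in his risk bound. Later high-frequency methods, such as those of Comte and Genon-Catalot (2011) and Figueroa-López et al. (2020), also let $h\to0$.

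At a fixed step, a Brownian component is generally regarded as a severe obstacle. For Lévy processes it leads to logarithmic rates under finite smoothness; see Neumann and Reiß (2009), Gugushvili (2009) and, in several dimensions, Steffen (2023). For jump-diffusions with unit diffusion coefficient, Koskela et al. (2019) proved weak posterior consistency, up to identifiability and without a rate. Our question is whether the dependence of $c$ on the state can remove this obstacle.

The following heuristic suggests that it can. Suppose that an interval starts at $x$ and contains one jump, of size $z$, at time $s\in[0,h]$. To first order,

$$
\hat z\approx z+V\,b(x)W_s+(\partial_zc)^{-1}b(x+c)(W_h-W_s),\qquad V=(\partial_zc)^{-1}(I+\partial_xc).
$$

For $d=1$, the variance of this error appears in the information bound of Clément et al. (2014). If $V^\top\eta=0$, the noise preceding the jump has no effect in the direction $\eta$. The noise following it acts for a uniformly distributed time, so its characteristic function decays like $|\eta|^{-2}$ rather than like a Gaussian. Such states exist only if $I+\partial_xc$ is somewhere singular. Clément et al. exclude this, as is customary in the theory of smooth densities (Bichteler et al. (1987)), but Shimizu's assumptions allow it.

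Under the assumptions of Section 2, we prove two things.

* If $V(\cdot,z)^\top\eta$ has zeros, all simple, for every admissible $z$ and every $\eta\neq0$, then the risk is $O(T^{-2r/(2r+2d+4)})$ uniformly over all steps $h\le h_0$. This order is optimal for fixed $h$.
* If it has no zero for some $z$ and $\eta\ne0$, a polynomial rate in $T$ requires $Th^\nu=O(1)$ for some $\nu$.

To our knowledge, the first statement gives the first polynomial rate at a fixed step for a finitely smooth Lévy density in a uniformly elliptic model with smooth coefficients.

Several ideas are borrowed. Recovering coefficients from a transition operator goes back to Gobet et al. (2004). Nickl (2024) derives stability estimates for diffusions from Duhamel's formula, as we do. The role of directions is modelled on visible singularities in limited data tomography (Quinto (1993)), and Lemma A.1 uses symbol smoothing as in Taylor (1991).

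Section 2 lists the assumptions, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The proofs are in Section 6 and rely on two lemmas in Appendix A.

## 2. Notations and assumptions

We write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s$ on $\mathbb T$ or $\mathbb R^d$, so that $H^0=L^2$. The Hilbert–Schmidt norm on $L^2(\mathbb T)$ is $\|\cdot\|_{HS}$. Let $e_k(x)=e^{2\pi ik\cdot x}$ for $k\in\mathbb Z^d$, and let $\Phi(x,z)=x+c(x,z)\in\mathbb T$. Constants $C$ may change from line to line, and are uniform over the parameter set unless stated otherwise.

**A 1.** *The set $Z\subset\mathbb R^d$ is nonempty, compact, and the closure of its interior. For an open set $U\supset Z$, the function $c$ is smooth on $\mathbb T\times U$. Each $\Phi(x,\cdot)$ is a diffeomorphism from $U$ onto an open subset of $\mathbb T\setminus\{x\}$, with inverse $\zeta(x,\cdot)$.*

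**A 2.** *The pair $(a,b)$ belongs to a nonempty set $\mathcal D$ which is bounded in $C^j(\mathbb T)$ for every $j$, and on which $bb^\top$ is uniformly positive definite.*

**A 3.** *For given $\ell>0$ and $r>|d/2-2|$, the Lévy density belongs to*
$$
\mathcal F=\{f\ge0:\ \operatorname{supp}f\subset Z,\ \|f\|_{L^\infty}+\|f\|_r\le\ell\}.
$$

These assumptions are in force throughout. We put $\theta=(a,b,f)\in\Theta=\mathcal D\times\mathcal F$ and

$$
R(n,h)=\inf_{\hat f}\sup_{\theta\in\Theta}E_\theta\|\hat f-f\|_0^2 ,
$$

where the infimum runs over all estimators. We also set $\tau=r+2+d/2$. By A 3, $\tau>\max(4,d)$, so we can fix $N$ and $\varepsilon$ with

$$
\max(4,d,\tau-1)<N<\tau,\qquad \varepsilon=\tau-N .
$$

With $V=(\partial_z\Phi)^{-1}\partial_x\Phi$, as in Section 1, we consider two mutually exclusive conditions.

**F** (folding). *For every $z\in Z$ and $\eta\ne0$, the field $x\mapsto V(x,z)^\top\eta$ has a zero on $\mathbb T$, and its Jacobian matrix is invertible at each of its zeros.*

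**B** (blind direction). *For some $z\in Z$ and $\eta\neq0$, this field has no zero.*

*Remark 2.1.* Both conditions are stable under $C^2$-small changes of $c$. For $d=1$, condition F says that each $\Phi(\cdot,z)$ has critical points and that all of them are nondegenerate. Additive jumps satisfy B.

For $g\in L^2$ supported in $Z$, define

$$
J_g\psi(x)=\int\psi(\Phi(x,z))g(z)\,dz=\int_{\mathbb T}j_g(x,y)\psi(y)\,dy .
$$

The kernel is $j_g(x,y)=g(\zeta(x,y))|\det\partial_y\zeta(x,y)|$, extended by zero. The generator of $X$ is $L=A+J_f-\lambda$, where $A=\frac12\operatorname{tr}(bb^\top\nabla^2)+a\cdot\nabla$. We denote its semigroup by $P_t$, its transition density by $p_t$ and its invariant density by $\varpi$. Adjoints are taken with respect to Lebesgue measure.

## 3. The estimator and the optimal rate

### 3.1. Folding case

For $k\in\mathbb Z^d$, let

$$
m_k^\theta(y)=P_h^*(e_k\varpi)(y)=\int e_k(x)\varpi(x)p_h(x,y)\,dx .
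$$

Finitely many of these functions determine $f$ stably, even though $a$ and $b$ are unknown.

**Lemma 3.1.** (Stability) *Assume F. There are $h_0\in(0,1]$, $K$ and $C$ such that, for all $h\le h_0$ and $\theta,\theta'\in\Theta$,*

$$
\|f-f'\|_{-2-d/2}\le \frac Ch\sum_{|k|\le K}\|m_k^\theta-m_k^{\theta'}\|_0 . \tag{3.1}
$$

Suppose first that $h\in[h_0/2,h_0]$. With $M=n^{1/(2\tau+d)}$, put

$$
\hat m_k=\sum_{|l|\le M}\Big\{\frac1n\sum_{i=1}^ne_k(X_{(i-1)h})\,e_{-l}(X_{ih})\Big\}e_l .
$$

Let $\hat\theta=(\hat a,\hat b,\hat f)$ minimize $\sum_{|k|\le K}\|\hat m_k-m_k^\theta\|_0$ over $\Theta$, up to an error $1/n$. Since $L^2$ is separable, $\hat\theta$ can be chosen measurably from a countable subset of $\Theta$. If $h<h_0/2$, we keep every $\lfloor h_0/h\rfloor$-th observation and apply the same rule. No increment has to be classified as a jump.

**Theorem 3.1.** (Upper bound for all small steps) *Assume F. There is a constant $C$ such that, whenever $h\le h_0$ and $T=nh\ge1$,*

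$$
\sup_{\theta\in\Theta}E_\theta\|\hat f-f\|_0^2\le C\,T^{-2r/(2r+2d+4)} .
$$

**Theorem 3.2.** (Optimality at a fixed step) *Assume F and fix $h\in(0,1]$. Then*

$$
\liminf_{n\to\infty}n^{2r/(2r+2d+4)}R(n,h)>0 .
$$

*Remark 3.1.* The degree of ill-posedness is $2+d/2$. Two derivatives are lost to the diffusion after the jump, and $d/2$ to the fold. Since $\mathcal D$ may be a single point, knowing $a$ and $b$ does not improve the rate.

### 3.2. Case of a blind direction

**Theorem 3.3.** (No polynomial rate at a fixed step) *Assume B. For every $\kappa>0$ there is a constant $C_\kappa$ such that, for all large $n$ and all $h\in[1/n,1]$,*

$$
R(n,h)\ge C_\kappa^{-1}h^rn^{-\kappa}.
$$

*Remark 3.2.* Suppose that B holds, $h_n\le1$, $T_n\to\infty$ and $R(n,h_n)=O(T_n^{-\alpha})$ for some $\alpha>0$. Substituting $n=T_n/h_n$ and taking $\kappa$ small gives $T_nh_n^\nu=O(1)$ for every $\nu>r/\alpha$. Thus, for a polynomial rate, a sampling condition of Shimizu's form is necessary under B and unnecessary under F.

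## 4. Examples

### 4.1. A transition in dimension one

Let $Z=[z_1,z_2]\subset(0,1/2)$ and $c(x,z)=\gamma(x)z$, where $\gamma(x)=1+\beta\sin(2\pi jx)$, $0\le\beta<1$ and $j\in\mathbb N$. Then

$$
V(x,z)=\frac{1+2\pi j\beta z\cos(2\pi jx)}{\gamma(x)} .
$$

If $2\pi j\beta z_1>1$, then F holds, and for $r>3/2$ the minimax risk at a small fixed step is of order $n^{-2r/(2r+6)}$. If $2\pi j\beta z_1<1$, then B holds and there is no polynomial rate. Both cases occur with $\gamma$ uniformly as close to $1$ as we please.

### 4.2. Higher dimensions

A scalar factor no longer suffices. If $d\ge2$ and $c(x,z)=\gamma(x)z$, then $V^\top\eta=\gamma^{-1}\{\eta+(z\cdot\eta)\nabla\gamma\}$. This has no zero when $\eta\perp z$, so B holds.

A matrix factor can give F in every dimension. Let $Z$ be a closed ball in $(0,1)^d$, and write $z^1$ for the first coordinate of $z$. Choose $0\le w\in C_c^\infty((1,2))$ such that, for every $z\in Z$, the number $-1/z^1$ is attained by $w'$ and is a regular value of it. Put $v(x)=w(|x|)x/|x|$ and

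$$
c(x,z)=z+\beta z^1v(x/\beta),\qquad x\in[-1/2,1/2]^d .
$$

For small $\beta>0$, this function is smooth on the torus, linear in $z$, and satisfies A 1.

In the variable $x/\beta$, the field $V^\top\eta$ equals $\eta$ outside the ball of radius $2$. As $\beta\to0$, it converges in $C^1$, uniformly in $z\in Z$ and $|\eta|=1$, to the gradient of $x\mapsto\eta\cdot(x+z^1v(x))$. In polar coordinates $x=s\,u$, this function is $\varrho(s)\,\eta\cdot u$, where $\varrho(s)=s+z^1w(s)$. Its critical points are given by $u=\pm\eta$ and $\varrho'(s)=0$. There the Hessian has the nonzero eigenvalues $\pm\varrho''(s)$ and $\mp\varrho(s)/s^2$. Hence F holds for small $\beta$.

## 5. Conclusion

In the model of Section 2, the jump coefficient decides whether a fixed sampling step leaves a mildly or a severely ill-posed problem. Nondegenerate folds make the Lévy density estimable at a polynomial rate despite an unknown, nondegenerate Brownian part.

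Some cases remain open. If every field $V^\top\eta$ has a zero but some zeros are degenerate, neither F nor B applies. We do not claim that Theorem 3.1 is sharp when $h\to0$, and we have no upper bound for $h>h_0$. Noncompact state spaces and the efficient computation of $\hat\theta$ are not treated.

## 6. Proofs

Put $I_t=\int_0^tP_s^*\,ds$. If $s\mapsto v_s\in H^{-2}$ is absolutely continuous, integration by parts gives

$$
\int_0^tP_{t-s}^*v_s\,ds=I_tv_0+\int_0^tI_{t-s}\dot v_s\,ds . \tag{6.1}
$$

### 6.1. The proof of Lemma 3.1

Primes refer to $\theta'$. Let $g=f-f'$ and $G=L^*-L'^*$. Then $G=G_0+J_g^*$, where $G_0=\sum_{|\gamma|\le2}\alpha_\gamma\partial^\gamma$ has smooth coefficients. By Lemma A.1,

$$
\mathcal N:=\|g\|_{-2-d/2}+\|G\|_{H^N\to H^{-2}}<\infty .
$$

*Step 1: finitely many test functions control $\mathcal N$.* By A 1 we can fix $\rho\in(0,1/8)$ such that $\operatorname{dist}(\Phi(x,z),x)\ge4\rho$ on $\mathbb T\times Z$. Let $\phi$ be smooth and supported in a ball of radius $\rho$. Then $G_0\phi$ is supported in that ball, while $J_g^*\phi$ vanishes on the concentric ball of radius $3\rho$. Multiplying by a cutoff, we get

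$$
\|G_0\phi\|_{-2}+\|J_g^*\phi\|_{-2}\le C\|G\phi\|_{-2}. \tag{6.2}
$$

Cover $\mathbb T$ by finitely many open balls $B_i$ of radius $\rho/2$, with centres $x_i$. Take smooth $\chi_i$ equal to $1$ on $B_i$ and supported within distance $\rho$ of $x_i$. Let $\mathcal T$ consist of the functions $\chi_i(x)(x-x_i)^\gamma$, $|\gamma|\le2$, together with the functions of Lemma A.1(iii). Put $S=\sum_{\phi\in\mathcal T}\|G\phi\|_{-2}$.

On $B_i$, the function $G_0\{\chi_i(x)(x-x_i)^\gamma\}$ equals $\gamma!\,\alpha_\gamma$ plus a combination, with polynomial coefficients, of the $\alpha_{\gamma'}$ with $|\gamma'|<|\gamma|$. By (6.2), a partition of unity and induction on $|\gamma|$, we obtain $\|\alpha_\gamma\|_{-2}\le CS$. Since $N-2>\max(2,d/2)$, multiplication by an element of $H^{N-2}$ is bounded on $H^2$, and hence on $H^{-2}$. Therefore $\|G_0\|_{H^N\to H^{-2}}\le CS$.

Next, (6.2) and Lemma A.1(iii) give $\|g\|_{-2-d/2}\le CS$. Lemma A.1(ii) then gives $\|J_g^*\|_{H^N\to H^{-2}}\le CS$. Thus $\mathcal N\le CS$.

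For $\phi\in\mathcal T$, the function $\phi/\varpi$ is bounded in $H^\tau$ by Lemma A.2(iv). Truncating its Fourier series gives

$$
\phi=\sum_{|k|\le K}\beta_ke_k\varpi+\phi_K,\qquad|\beta_k|\le C,\qquad\|\phi_K\|_N\le CK^{-\varepsilon}.
$$

Hence $\mathcal N\le C\sum_{|k|\le K}\|G(e_k\varpi)\|_{-2}+CK^{-\varepsilon}\mathcal N$. We fix $K$ so large that the last term is at most $\mathcal N/2$. Then

$$
\mathcal N\le C\sum_{|k|\le K}\|G(e_k\varpi)\|_{-2}, \tag{6.3}
$$

where neither $K$ nor $C$ depends on $h$.

*Step 2: passing from the semigroup to the generator.* Let $u=e_k\varpi$ with $|k|\le K$, and put $v_s=GP_s^*u$. By Lemma A.2(iv), for $h\le1$,

$$
\int_0^h\|\dot v_s\|_{-2}\,ds\le Ch^{\varepsilon/2}\mathcal N . \tag{6.4}
$$

Duhamel's formula and (6.1), applied to $\theta'$, yield

$$
(P_h^*-P_h'^*)u=\int_0^hP_{h-s}'^*v_s\,ds=I_h'\,Gu+\int_0^hI'_{h-s}\dot v_s\,ds . \tag{6.5}
$$

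For $s\le h\le1$, the operators

$$
(h^{-1}-L'^*)I_s'=h^{-1}I'_s+\mathrm{Id}-P_s'^*
$$

are uniformly bounded on $H^{-2}$. At $s=h$ this operator is $\Xi(\Lambda)$, where

$$
\Lambda=-hL'^*,\qquad \Xi(w)=(1+w)\frac{1-e^{-w}}w .
$$

We show that $\Xi(\Lambda)$ has a uniformly bounded inverse when $h\omega\le1/4$, with $\omega$ as in Lemma A.2(ii). The spectrum and numerical range of $\Lambda$ on $L^2$ then lie in $\{|\arg(w+1/4)|\le\pi/8\}$. So on the boundary of the larger sector $\Sigma=\{|\arg(w+1/2)|\le\pi/4\}$ we have $\|(w-\Lambda)^{-1}\|\le C/(1+|w|)$.

The zeros of $\Xi$ are $-1$ and the points $2\pi ij$, $j\in\mathbb Z\setminus\{0\}$, none of which is in $\Sigma$. Moreover $1/\Xi(w)-1=O(1/|w|)$ in $\Sigma$. Consequently

$$
\Xi(\Lambda)^{-1}=\mathrm{Id}+\frac1{2\pi i}\int_{\partial\Sigma}\Big(\frac1{\Xi(w)}-1\Big)(w-\Lambda)^{-1}dw
$$

is uniformly bounded on $L^2$. By Lemma A.2(ii), it is also uniformly bounded on $H^{-2}$.

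Now apply $\Xi(\Lambda)^{-1}(h^{-1}-L'^*)$ to (6.5). Using (6.4) and the boundedness of $L'^*:L^2\to H^{-2}$, we find

$$
\|Gu\|_{-2}\le Ch^{-1}\|(P_h^*-P_h'^*)u\|_0+Ch^{\varepsilon/2}\mathcal N . \tag{6.6}
$$

*Step 3: conclusion.* Insert (6.6) into (6.3), and choose $h_0\le\min(1,1/(4\omega))$ so small that the resulting multiple of $\mathcal N$ on the right is at most $\mathcal N/2$. Since $m_0^\theta=\varpi$,

$$
(P_h^*-P_h'^*)(e_k\varpi)=m_k^\theta-m_k^{\theta'}-P_h'^*\{e_k(m_0^\theta-m_0^{\theta'})\}.
$$

As $P_h'^*$ is bounded on $L^2$, (3.1) follows. ∎

### 6.2. The proof of Theorem 3.1

Thinning leaves a step in $[h_0/2,h_0]$ and at least $T/2$ transitions. We may therefore assume that $h\in[h_0/2,h_0]$ and prove the bound with $n$ in place of $T$.

By Lemma A.2(i), the sampled chain satisfies Doeblin's condition uniformly over $\Theta$. The summands in the $l$-th coefficient of $\hat m_k$ have modulus one, and their stationary mean is the $l$-th Fourier coefficient of $m_k^\theta$. By uniform geometric ergodicity, each coefficient has mean squared error at most $C/n$, whatever $x_0$ is. Lemma A.2(iv) gives $\|m_k^\theta\|_\tau\le C$ for $|k|\le K$. Hence

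$$
E_\theta\|\hat m_k-m_k^\theta\|_0^2\le C(M^d/n+M^{-2\tau})\le Cn^{-2\tau/(2\tau+d)} .
$$

By the definition of $\hat\theta$,

$$
\sum_{|k|\le K}\|m_k^{\hat\theta}-m_k^\theta\|_0\le2\sum_{|k|\le K}\|\hat m_k-m_k^\theta\|_0+\frac1n .
$$

Lemma 3.1 now gives $E_\theta\|\hat f-f\|_{-2-d/2}^2\le Cn^{-2\tau/(2\tau+d)}$. Finally, by interpolation,

$$
\|\hat f-f\|_0\le\|\hat f-f\|_{-2-d/2}^{r/\tau}\,(2\ell)^{1-r/\tau}.
$$

Jensen's inequality and the identity $2\tau+d=2r+2d+4$ finish the proof. ∎

### 6.3. The proof of Theorem 3.2

Fix $(a,b)\in\mathcal D$ and a closed cube $Q$ in the interior of $Z$. Take a smooth $f_0\ge0$, supported in $Z$ and equal to a positive constant on $Q$, with $\|f_0\|_{L^\infty}+\|f_0\|_r\le\ell/2$. Let $P^0_t$ be its semigroup, and let $P_t$ be that of $f=f_0+g\in\mathcal F$, where $\int g=0$. Then

$$
D:=P_h-P_h^0=\int_0^hP_s^0J_gP_{h-s}\,ds . \tag{6.7}
$$

Split the integral at $h/2$, and write $D=D_1+D_2$ accordingly. The embedding $H^{k+2d}\subset H^k$ is Hilbert–Schmidt. So by Lemma A.2(iii), for even $k$ and $h/2\le t\le h\le1$,

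$$
P_t\text{ and }P_t^{0*}\text{ have Hilbert–Schmidt norm at most }C_kh^{-k/2-d}\text{ from }L^2\text{ to }H^k. \tag{6.8}
$$

In the rest of this subsection, constants may depend on $h$. We claim that

$$
\|D\|_{HS}\le C\|g\|_{-2-d/2}. \tag{6.9}
$$

Take an even $k\ge\tau$. By Lemma A.1(i), $\|J_g\|_{H^k\to L^2}\le C\|g\|_{-k}$, and (6.8) then gives $\|D_1\|_{HS}\le C\|g\|_{-k}$. For the other part, write

$$
D_2^*=\mathcal S P_{h/2}^{0*},\qquad \mathcal Su=\int_0^{h/2}P^*_{h/2-s}J_g^*P_s^{0*}u\,ds .
$$

Apply (6.1) with $v_s=J_g^*P_s^{0*}u$. Lemma A.1(ii) and Lemma A.2(ii), (iv) give $\|\mathcal Su\|_0\le C\|g\|_{-2-d/2}\|u\|_\tau$. Together with (6.8), this proves (6.9).

Let $\delta=n^{-1/(2\tau+d)}$. Choose $m\asymp\delta^{-d}$ disjoint cubes $z_j+(0,\delta)^d$ in $Q$. Let $\psi=\Delta^{d+1}\psi_0$, where $\Delta$ is the Laplacian and $0\ne\psi_0\in C_c^\infty((0,1)^d)$. For $\sigma\in\{0,1\}^m$ and $\beta>0$, put

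$$
g_\sigma(z)=\beta\delta^r\sum_{j=1}^m\sigma_j\psi\Big(\frac{z-z_j}\delta\Big).
$$

Then $\int g_\sigma=0$. We also have $\|g_\sigma\|_s\le C\beta\delta^{r-s}$ for $s=-2d-2$ and for nonnegative integers $s$, and hence by interpolation for $-2d-2\le s\le r$. In particular, $f_0+g_\sigma\in\mathcal F$ for small $\beta$, and $\|g_\sigma\|_{-2-d/2}\le C\beta\delta^\tau$.

Consider the Kullback–Leibler divergence of the law of the data under $f_0+g_\sigma$ from the law under $f_0$. The first transition contributes at most the divergence between the two Poisson measures on $[0,h]$, which is at most $h\int_Q g_\sigma^2/f_0\le C\beta^2$. For the later transitions, Lemma A.2(i) bounds the density of the starting point from above and $p_h^0$ from below. Bounding the divergence by the $\chi^2$ distance, each of them contributes at most $C\|D\|_{HS}^2$. By (6.9), the total is at most

$$
C\beta^2(1+n\delta^{2\tau})\le C\beta^2m .
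$$

The Varshamov–Gilbert bound provides at least $2^{m/8}$ vectors $\sigma$, including $0$, such that $\|g_\sigma-g_{\sigma'}\|_0^2\ge C^{-1}\beta^2\delta^{2r}$ for distinct pairs. For small fixed $\beta$, Fano's method (Tsybakov (2009), Theorem 2.5) gives $R(n,h)\ge C^{-1}\delta^{2r}$ for large $n$. ∎

### 6.4. The proof of Theorem 3.3

Here no constant depends on $h$. By B and continuity, there are a unit vector $\eta$ and a closed cube $Q$ in the interior of $Z$ such that $|V^\top\eta|\ge C^{-1}$ on $\mathbb T\times Q$. Take $f_0$ as in Subsection 6.3, and a nonzero smooth $\chi$ supported in $Q$. Put

$$
\delta=h^{1/2}n^{-\kappa/(2r)},\qquad g(z)=\beta\delta^{r+1}\,\eta\cdot\nabla\{\chi(z)\sin(\eta\cdot z/\delta)\}.
$$

Then $\int g=0$ and $\|g\|_s\le C_s\beta\delta^{r-s}$ for all real $s$. For small fixed $\beta$ and large $n$, we have $f_0+g\in\mathcal F$ and $\|g\|_0\ge C^{-1}\delta^r$.

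Let $k$ be even. By Lemma A.1(i), $\|J_g\|_{H^k\to L^2}\le C_k\delta^k$. The adjoint obeys the same bound. Indeed, $J_g^*u(y)$ is a sum of two integrals

$$
\int_{\mathbb T}u(x)\,\chi_\pm(x,y)\,e^{\pm i\eta\cdot\zeta(x,y)/\delta}\,dx ,
$$

whose amplitudes are bounded in $C^\infty$ and supported where $\zeta(x,y)\in Q$. On this set, $\nabla_x(\eta\cdot\zeta)=-V^\top\eta$ is bounded away from zero. Integrating by parts $k$ times gives $\|J_g^*\|_{H^k\to L^2}\le C_k\delta^k$.

Neither (6.7) nor (6.8) used F. Applying (6.8) to $D_1$ and to $D_2^*$, we obtain

$$
\|D\|_{HS}\le C_k\delta^kh^{-k/2-d}=C_kh^{-d}n^{-k\kappa/(2r)} .
$$

Coupling the Poisson measures shows that the two laws of $X_h$ are within $h\|g\|_{L^1}$ in total variation. For $i\ge1$, the density of $X_{ih}$ is at most $Ch^{-d/2}$ by Lemma A.2(i). Replacing one transition at a time and using $h\ge1/n$, we bound the total variation distance between the two laws of the data by

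$$
h\|g\|_{L^1}+Cnh^{-d/2}\|D\|_{HS}\le C\delta^r+C_kn^{1+2d-k\kappa/(2r)} .
$$

For large $k$, this tends to zero uniformly in $h$. Le Cam's two-point bound gives $R(n,h)\ge C^{-1}\delta^{2r}=C^{-1}h^rn^{-\kappa}$ for large $n$. ∎

## Appendix A

We use two facts about Fourier integral operators whose canonical relation is locally the graph of a canonical transformation; see Hörmander (1971, Section 4.3) and Hörmander (1985, Section 25.3). Let $F$ be such an operator, of order $m$ and with compactly supported kernel.

* If its amplitude is of type $(1-\vartheta,\vartheta)$ with $\vartheta<1/2$, then $F$ maps $H^s$ to $H^{s-m}$. Its norm is controlled by finitely many seminorms of the amplitude.
* Suppose that the amplitude is classical, that the relation is a single graph over a conic neighbourhood of $(y_0,\xi_0)$, and that $F$ is elliptic at the point $(y_0,\xi_0;z_0,\eta_0)$ of this graph. Then there is an operator $F'$ of order $-m$ such that $F'F$ is a pseudodifferential operator of order $0$, elliptic at $(z_0,\eta_0)$.

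**Lemma A.1.** *Let $g\in L^2$ be supported in $Z$, and let $s\in\mathbb R$. The following hold with constants independent of $g$.*

(i) *$\|J_g^*u\|_s\le C_s\|g\|_s\|u\|_{L^1}$ and $\|J_g\psi\|_{L^\infty}\le C_s\|g\|_s\|\psi\|_{-s}$.*

(ii) *Under F, $\|J_g^*u\|_{s+d/2}\le C_s\|g\|_s\|u\|_N$.*

(iii) *Under F, for each $\rho>0$ there are finitely many smooth functions $\phi_i$, independent of $g$ and each supported in a ball of radius $\rho$, such that $\|g\|_{-2-d/2}\le C\sum_i\|J_g^*\phi_i\|_{-2}$.*

*Proof.* The function $j_g(x,\cdot)$ is the push-forward of $g$ by a diffeomorphism that depends smoothly on $x\in\mathbb T$. Therefore, uniformly in $x$,

$$
\|j_g(x,\cdot)\|_s\asymp\|g\|_s,\qquad\|\partial_xj_g(x,\cdot)\|_{s-1}\le C_s\|g\|_s . \tag{A.1}
$$

Since $J_g^*u=\int u(x)j_g(x,\cdot)\,dx$, this proves (i).

For (ii), take $\chi_0\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one. Take $\chi_1\in C_c^\infty(U)$ equal to one near $Z$, with support so close to $Z$ that the zeros in F remain simple on it. Lift $\Phi$ to $\mathbb R^d$. Then $J_g^*u$ is the periodization of

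$$
F_ug(y)=\frac1{(2\pi)^d}\iiint e^{i\xi\cdot(y-\Phi(x,z))}\chi_0(x)u(x)\chi_1(z)g(z)\,dz\,dx\,d\xi ,
$$

which is supported in a fixed compact set. The frequencies $|\xi|\le1$ contribute a smoothing operator.

In the $2d$ variables $(\xi,|\xi|x)$, the phase is homogeneous of degree one, and the amplitude acquires a factor $|\xi|^{-d}$. With $\eta=(\partial_z\Phi)^\top\xi$, the critical set of the phase is

$$
y=\Phi(x,z),\qquad V(x,z)^\top\eta=0 .
$$

The zeros are simple, so the phase is nondegenerate, and $(z,\eta)$ are local coordinates on this set by the implicit function theorem. The canonical relation $\{(y,\xi;z,\eta)\}$ is therefore locally a canonical graph. For smooth $u$, the operator $F_u$ has order

$$
-d+\frac{2d}2-\frac{2d}4=-\frac d2 ,
$$

and it is elliptic at the points where $\chi_0(x)u(x)\chi_1(z)\neq0$.

Now let $u\in H^N$. Since $N>d$, we can choose $\vartheta\in(d/(2N),1/2)$. Let $u_j$ be a smooth Fourier truncation of $u$ at frequency $2^{\vartheta j}$, so that

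$$
\|\partial^\gamma u_j\|_{L^\infty}\le C_\gamma2^{\vartheta j|\gamma|}\|u\|_N,\qquad\|u-u_j\|_0\le C2^{-\vartheta Nj}\|u\|_N .
$$

Let $\Pi_j$ be the Littlewood–Paley multipliers in the variable $y$, and write

$$
F_u=\sum_j\Pi_jF_{u_j}+\sum_j\Pi_jF_{u-u_j}.
$$

After a cutoff in $y$, the first sum is a Fourier integral operator with the same phase and order. Its amplitude is of type $(1-\vartheta,\vartheta)$, with seminorms $O(\|u\|_N)$. It therefore maps $H^s$ to $H^{s+d/2}$ with norm $O(\|u\|_N)$. By the argument for (i), the $j$-th term of the second sum has norm at most $C2^{jd/2}2^{-\vartheta Nj}\|u\|_N$ between these spaces. This is summable, which proves (ii).

For (iii), put $s=-2-d/2$. Given $z_0\in Z$ and $|\eta_0|=1$, choose a zero $x_*$ of $V(\cdot,z_0)^\top\eta_0$. Let $(y_0,\xi_0)$ be the corresponding point of the relation. Take $\phi$ supported in a small ball about $x_*$, with $\phi(x_*)=1$.

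If $x$ is in this ball and $(y,\xi)$ is near $(y_0,\xi_0)$, then by A 1 the points $z=\zeta(x,y)$ and $\eta=(\partial_z\Phi)^\top\xi$ are near $z_0$ and $\eta_0$. So only one sheet of the relation contributes to $g\mapsto J_g^*\phi$ near $(y_0,\xi_0)$. By the second fact above, there is an operator $\Psi$ of order $0$, elliptic at $(z_0,\eta_0)$, with $\|\Psi g\|_s\le C\|J_g^*\phi\|_{-2}$. Covering $Z\times\{|\eta|=1\}$ by finitely many ellipticity sets, we obtain

$$
\|g\|_s\le C\sum_i\|J_g^*\phi_i\|_{-2}+C\|g\|_{s-1}. \tag{A.2}
$$

To remove the last term, let $\phi_0$ be a smooth probability density supported within distance $\rho'\le\rho$ of a point $x_1$. By (A.1),

$$
\|g\|_{s-1}\le C\|j_g(x_1,\cdot)\|_{s-1}\le C\|J_g^*\phi_0\|_{-2}+C\rho'\|g\|_s ,
$$

where $C$ does not depend on $\rho'$. Choosing $\rho'$ small and substituting into (A.2) proves (iii). ∎

For the next lemma, recall that $A$ and $A^*$ are sectorial on each $H^s(\mathbb T)$ with domain $H^{s+2}$, uniformly over $\mathcal D$. This property persists under perturbations that are bounded from $H^{s'}$ to $H^s$ for some $s'<s+2$; see Lunardi (1995, Chapter 2). Expansion in the number of jumps identifies the resulting semigroups with $P_t$ and $P_t^*$.

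**Lemma A.2.** *The following hold uniformly over $\Theta$, for $0<t\le1$.*

(i) *$p_t\le Ct^{-d/2}$, and $p_t$ is bounded below for $t$ bounded away from zero. The invariant density exists, is unique, and satisfies $C^{-1}\le\varpi\le C$.*

(ii) *For some $\omega>0$, the spectrum and numerical range of $-L^*$ on $L^2$ lie in $\{|\arg(w+\omega)|\le\pi/8\}$. The operator $\omega+1-L^*$ is an isomorphism from $L^2$ onto $H^{-2}$. In particular, bounds on $L^2$ for functions of $L^*$ carry over to $H^{-2}$, and $\|I_tv\|_0\le C\|v\|_{-2}$.*

(iii) *For even $k\ge0$, $\|P_t\|_{L^2\to H^k}\le C_kt^{-k/2}$. If $f$ is smooth, the same holds for $P_t^*$, with constants depending on $f$.*

(iv) *Under F, $\|\varpi\|_\tau+\|1/\varpi\|_\tau\le C$, and*
$$
\|P_t^*u\|_\tau\le C\|u\|_\tau,\qquad\|\partial_tP_t^*u\|_N\le Ct^{-1+\varepsilon/2}\|u\|_\tau .
$$

*Proof.* (i) Let $q_t$ be the transition density of the diffusion with generator $A$. It satisfies two-sided Gaussian bounds (Aronson (1968)). The event of no jump gives $p_t\ge e^{-\lambda t}q_t$. Decomposing at the last jump, and using $j_f\le C$ and $\int q_s(y',y)\,dy'\le C$, gives $p_t\le q_t+C$. Doeblin's theorem and the identity $\varpi=P_1^*\varpi$ give the remaining claims.

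(ii) By Lemma A.1(i), $J_f$ is bounded on $L^2$. Hence

$$
-\langle L^*u,u\rangle=\frac12\int|b^\top\nabla u|^2+O(\|\nabla u\|_0\|u\|_0+\|u\|_0^2),
$$

which locates the numerical range. The resolvent is compact, so the spectrum consists of eigenvalues and lies in the same sector. By elliptic regularity, $\omega+1-L:H^2\to L^2$ is an isomorphism, and we take its adjoint. This adjoint commutes with functions of $L^*$. The last bound follows from $(\omega+1-L^*)I_t=(\omega+1)I_t+\mathrm{Id}-P_t^*$.

(iii) Differentiating $\int\psi(\Phi(x,z))f(z)\,dz$ under the integral sign shows that $J_f$ is bounded on every $H^k$. So $L$ is sectorial on $H^k$ with domain $H^{k+2}$, and $\|P_t\|_{H^k\to H^{k+2}}\le C_k/t$. Iterating gives the claim. If $f$ is smooth, then $J_f^*$ is bounded on every $H^k$ by Lemma A.1(i), and the same argument applies.

(iv) By Lemma A.1, $J_f^*$ maps $L^2$ to $H^r\subset H^{\varepsilon-2}$, and $H^N$ to $H^{r+d/2}=H^{N+\varepsilon-2}$. By interpolation, it maps $H^s$ to $H^{s+\varepsilon-2}$ for $0\le s\le N$. The equation $A^*\varpi=\lambda\varpi-J_f^*\varpi$ and elliptic regularity then give $\|\varpi\|_{s+\varepsilon}\le C\|\varpi\|_s$ for these $s$. Starting from $s=0$, finitely many steps yield $\|\varpi\|_\tau\le C$. Since $\varpi\ge C^{-1}$ and $\tau>d/2$, the function $1/\varpi$ is bounded in $H^\tau$ as well.

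Finally, $J_f^*:H^N\to H^{\tau-2}$ is bounded and $N<\tau$. So $L^*$ is sectorial on $H^{\tau-2}$ with domain $H^\tau$. It follows that $P_t^*$ is bounded on $H^\tau$, and that

$$
\|\partial_tP_t^*u\|_{\tau-2}\le C\|u\|_\tau,\qquad\|\partial_tP_t^*u\|_\tau\le Ct^{-1}\|u\|_\tau .
$$

Interpolating at $N=\tau-\varepsilon$ gives the last claim. ∎
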